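\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,times,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\env}{env}
\newcommand{\E}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\cX}{\mathcal X}
\newcommand{\cD}{\mathcal D}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\sv}{\sigma^{(2)}_{[1:T]}}
\newcommand{\av}{\Sigma^{(2)}_{[1:T]}}

\title{Non-Smooth Online Convex Optimization with Noise and Drift:\\ Tight Regret Bounds via Proximal Cascades}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
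\maketitle

\begin{abstract}
When the expected losses are smooth, the regret in online convex optimization can be bounded by the standard deviation $\sigma$ and the drift $\Sigma$ of the gradients, in place of their size $G$. For non-smooth losses that are revealed in full, the best known bound depends on the expected supremum of the noise over the domain. This can be of order $G$ even when $\sigma$ is negligible. We settle whether the variance alone suffices, and find that the answer depends on the adversary. If the loss distributions are fixed in advance, it does: on a domain of diameter $D$ we obtain regret $O(D(\sigma+\Sigma)\sqrt T+DG)$, without knowing $\sigma$ or $\Sigma$. If they may depend on past samples, it does not: for large $T$, the dimension-free minimax regret is $\Theta(D(\sigma+\tau^{3/2}\Sigma)\sqrt T)$, where $\tau$ is explicit and is of order $\log\log(G/\sigma)$ for $\Sigma\le\sigma$. We also obtain the optimal variance-dependent regret for non-smooth losses in random order.
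\end{abstract}

\section{Introduction}

The worst-case regret in online convex optimization (OCO) is of order $DG\sqrt T$, for $G$-Lipschitz losses on a domain of diameter $D$. A learner can do much better if each loss is a slightly noisy sample of a slowly changing mean. Sachs, Hadiji, van Erven and Guzm\'an \cite{sachs22} quantified this in their \emph{stochastically extended adversary} (SEA) model, where each loss is drawn from a distribution of the adversary's choice. Let $\bar\sigma_T^2$ be the average variance of the gradients, and let $\bar\Sigma_T^2$ be the average squared change of their mean between rounds. For $L$-smooth expected losses, they proved the regret bound
\begin{equation}\label{eq:sachs}
O\big(D(\bar\sigma_T+\bar\Sigma_T)\sqrt T+DG+LD^2\big).
\end{equation}

Many standard losses, such as the hinge, absolute and pinball losses, need not have a smooth mean. With one gradient per round, nothing like \eqref{eq:sachs} can hold for general non-smooth losses, because in high dimension a single repeated function already forces regret of order $DG\sqrt T$ \cite{ny83,yang14}. In supervised learning, however, a data point reveals its entire loss function. Chen, Zhang, Tu, Zhao and Zhang \cite{chen24} used this to remove smoothness, at the price of changing the measure of noise from
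\begin{equation}\label{eq:twovariances}
\sigma_t^2=\sup_{x}\,\E\|\nabla f_t(x)-\nabla F^t(x)\|^2
\qquad\text{to}\qquad
\widetilde\sigma_t^2=\E\,\sup_{x}\|\nabla f_t(x)-\nabla F^t(x)\|^2 .
\end{equation}
Here $f_t$ is the loss and $F^t$ is its mean. The second quantity is small only if a single sample approximates $\nabla F^t$ everywhere at once, and it can exceed the first by an arbitrary factor. These two results leave open whether one can have both: \emph{does the ordinary variance control the regret for non-smooth losses?}

\paragraph{Main Contribution.}
We answer this question with matching upper and lower bounds. For an \emph{oblivious} adversary, who fixes the distributions in advance, Theorem~\ref{thm:obl} gives
\begin{equation}\label{eq:introobl}
\E[R_T]=O\big(D(\bar\sigma_T+\bar\Sigma_T)\sqrt T+DG\big).
\end{equation}
This is \eqref{eq:sachs} with the smoothness term deleted. The learner needs to know only $D$ and $G$.

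The SEA of \cite{sachs22} is \emph{adaptive}: it sees the past samples. Neither of the two earlier bounds distinguishes between these adversaries, so one might expect \eqref{eq:introobl} to extend. It does not, for any algorithm. Suppose that the variance and the drift are bounded by $\sigma^2$ and $\Sigma$ in every round. Theorems~\ref{thm:ada} and~\ref{thm:lb} show that, for large $T$, the dimension-free minimax regret is
\begin{equation}\label{eq:tau}
\Theta\big(D(\sigma+\tau^{3/2}\Sigma)\sqrt T\big),
\qquad\text{where}\quad
\tau:=\min\Big\{j\in\{1,2,\dots\}:\ \Big(2+\frac\Sigma\sigma\Big)^{2^j}\ge\frac G\sigma\Big\}.
\end{equation}
For $\Sigma=\sigma\ll G$, this is $D\sigma\sqrt T\,(\log\log(G/\sigma))^{3/2}$. Noise alone costs $D\sigma\sqrt T$ and drift alone costs $D\Sigma\sqrt T$, but together they can cost more than any constant multiple of the sum.

The number $\tau$ acts as a delay. A step that is computed from one sample may land where that sample is misleading, and about $\tau$ further samples are needed to repair it. Against an oblivious adversary, old samples can do the repair. An adaptive adversary can lead the learner to a region about which all old samples are uninformative. The learner must then wait for new samples while the mean drifts.

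Our upper bounds build on the central idea of \cite{sachs22}. That analysis takes an optimistic step with the last sample, splits its error into noise and drift, measures the noise only at points chosen before the sample is drawn, and cancels the learner's own movement with a negative quadratic term. We apply this argument along a chain of proximal steps with shrinking stepsizes, which we call a \emph{cascade}. The negative terms then do their work without any smoothness. Two consequences illustrate the gain.

\paragraph{Adversarial corruptions.}
For i.i.d.\ non-smooth losses with oblivious corruptions of total size $C$, the regret is $O(D\sigma\sqrt T+D\sqrt{GC}+DG)$; see Section~\ref{sec:corr}.

\paragraph{Random order models.}
For a fixed set of convex losses presented in random order, we obtain regret $O(D\sigma_\circ\sqrt T+DG)$, where $\sigma_\circ^2$ is the variance of the gradients over the set. With full information, this removes both the smoothness assumption and a logarithmic factor from the bound of \cite{sachs22}; see Section~\ref{sec:rom}.

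\subsection{Related work}

Variation bounds were introduced for linear losses in \cite{hk10} and for smooth losses in \cite{chiang12}, and were unified through optimism in \cite{rs13}. The negative term goes back to \cite{nem04}. The SEA bounds have been extended to dynamic regret and curved losses \cite{sachs23,chen24}, to unknown curvature \cite{yan23}, and to parameter-free and unconstrained learning \cite{wang25,zhao26}. To our knowledge, the bound of \cite{chen24} in terms of $\widetilde\sigma_t$ is the best one available without smoothness.

Like \cite{chen24}, we use implicit updates \cite{kb10,co20}, which are known in stochastic optimization as proximal point steps \cite{ad19,dd19}. Sequences of subproblems with growing regularization appear in recursive regularization \cite{az18,foster19}, in localization \cite{fkt20} and in proxBoost \cite{ddxz21}. From these works we take the telescoping of inexact proximal points. From \cite{foster19} in particular we take the observation that a regularized empirical minimizer is controlled by the noise at the population minimizer. All of them treat a fixed distribution. We also use interleaved copies of an algorithm \cite{wo02}, mini-batches \cite{dekel12}, and a doubling trick on observed gaps \cite{adahedge}. Optimism under actual feedback delays is studied in \cite{hsieh22}.

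Our lower bound uses coordinates that a sample fails to reveal, as in \cite{sss09,feldman16}, and a random rotation, as in \cite{ws16}. The new ingredient is a coupling between these coordinates that defeats every learner, even one that sees whole loss functions.

\paragraph{Outline}
Section~\ref{sec:setting} fixes the model. Section~\ref{sec:main} states the algorithms, their guarantees and the lower bound. Section~\ref{sec:impl} treats special cases, and Section~\ref{sec:concl} lists remaining questions. The main proofs are in the appendices.

\section{Setting}\label{sec:setting}

The learner picks points $x_t$ in a set $\cX\subset\RR^d$ and incurs convex losses $f_t(x_t)$. The regret is
\[
R_T=\sum_{t=1}^Tf_t(x_t)-\min_{u\in\cX}\sum_{t=1}^Tf_t(u).
\]
Norms are Euclidean, $[N]=\{1,\dots,N\}$, and $a^+=\max\{a,0\}$. For convex $f$, $z\in\cX$ and $\gamma>0$, the proximal point and the Moreau envelope are
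\[
\prox_\gamma(f,z)=\argmin_{x\in\cX}\Big\{f(x)+\frac{\|x-z\|^2}{2\gamma}\Big\},
\qquad
\env_\gamma(f,z)=\min_{x\in\cX}\Big\{f(x)+\frac{\|x-z\|^2}{2\gamma}\Big\}.
\]

\subsection{Oblivious and Adaptive Adversaries}

\begin{definition}[SEA \cite{sachs22}]
In round $t$ the learner picks $x_t$ and the adversary picks a distribution $\cD_t$. A sample $\xi_t\sim\cD_t$ is then drawn and shown to both, and the loss is $f_t=f(\cdot,\xi_t)$. We call the SEA \emph{adaptive} if $\cD_t$ may depend on the history. We call it \emph{oblivious} if $\cD_1,\dots,\cD_T$ are fixed in advance, so that the samples are independent.
\end{definition}

Let $\cG_t$ be the $\sigma$-algebra of everything that precedes the draw of $\xi_t$, including $\cD_t$. Write $F^t=\E_{\xi\sim\cD_t}f(\cdot,\xi)$.

\begin{definition}[Variance and variation \cite{sachs22}]
Set
\[
\sigma_t^2=\sup_{x\in\cX}\E_{\xi\sim\cD_t}\|\nabla f(x,\xi)-\nabla F^t(x)\|^2,
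\qquad
\Sigma_t=\sup_{x\in\cX}\|\nabla F^t(x)-\nabla F^{t-1}(x)\|\quad(t\ge2).
\]
Their cumulative versions are $\sv=T\bar\sigma_T^2=\E\sum_{t=1}^T\sigma_t^2$ and $\av=T\bar\Sigma_T^2=\E\sum_{t=2}^T\Sigma_t^2$.
\end{definition}

\begin{remark}
A variant of an example in \cite{sachs22} separates the two quantities in \eqref{eq:twovariances}. On the unit ball, let $f(x,i)=\sqrt{\epsilon^2+\|x\|^2}+x_i^2/2$, with $i$ uniform on $[d]$ in every round. Then $G=O(1)$, $\Sigma_t=0$ and $\sigma_t^2\le1/d$, whereas $\widetilde\sigma_t\ge1-1/d$ and $L\ge1/\epsilon$. For $d\ge T$ and $\epsilon\le1/T$, the bounds of \cite{sachs22,chen24} are of order at least $\sqrt T$, while \eqref{eq:introobl} is $O(1)$.
\end{remark}

\subsection{Assumptions}

The following hold throughout.
\begin{enumerate}[label=\textbf{(A\arabic*)}]
\item\label{A1} $\cX$ is convex and compact, with diameter at most $D$.
\item\label{A2} On a fixed open convex neighborhood of $\cX$, every loss is convex and differentiable, with gradients of norm at most $G$.
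\item\label{A3} After round $t$ the learner knows $f_t$. Our algorithms use only its values and the proximal points of single losses or of their averages.
\end{enumerate}
No bound on the smoothness of $f_t$ or $F^t$ is assumed.

\begin{remark}
Differentiability is only a convenience. Suppose that the losses are convex and $G$-Lipschitz near $\cX$, and define $\sigma_t$ and $\Sigma_t$ by essential suprema over that neighborhood. The learner can convolve each loss with a smooth probability kernel of small radius $r$. By Jensen's inequality, this increases none of $G$, $\sigma_t$ and $\Sigma_t$. It changes the regret by at most $2GrT$, which can be made arbitrarily small.
\end{remark}

\section{Algorithms and Regret Bounds}\label{sec:main}

Both algorithms maintain base points by proximal updates. The \emph{envelopes} of the losses at these points have small regret, so the task is to turn a point with a small envelope into a point with a small loss. Given $z\in\cX$, losses $h_0,\dots,h_{J-1}$ and stepsizes $\gamma_j$, the \emph{cascade} does this by computing
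\begin{equation}\label{eq:cascade}
y_0=z,\qquad y_{j+1}=\prox_{\gamma_j}(h_j,y_j)\quad(0\le j<J),
\end{equation}
and returning $y_J$. The first step is an implicit optimistic step. Each later step repairs the error that noise caused in the step before it. For this to work, $h_j$ must be a fresh sample given $y_j$.

\subsection{Oblivious Adversaries}

The \emph{backward cascade} with stepsize $\eta$ starts from a fixed point $z_1=z_2\in\cX$. In round $t$ it does the following.
\begin{enumerate}
\item Run \eqref{eq:cascade} from $z_t$ with
\[
J=J_t=\min\{\lfloor t/2\rfloor,\lceil2\log_2t\rceil\},\qquad h_j=f_{t-1-2j},\qquad\gamma_j=2^{-j}\eta,
\]
and play $x_t=y_J$.
\item Observe $f_t$, set $z_{t+2}=\prox_\eta(f_t,z_t)$, and record the gap $\delta_t=f_t(x_t)-\env_\eta(f_t,z_t)$.
\end{enumerate}
The base point depends on rounds of one parity, and the cascade uses rounds of the other. It reads them from newest to oldest, so that the stalest losses receive the smallest steps.

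To tune $\eta$, we run the algorithm in epochs $r=0,1,\dots$ with $\eta_r=2^{-r}D/G$. Each epoch starts afresh, with its own clock and no stored losses. It ends as soon as the sum of its $\delta_t^+$ exceeds $D^2/\eta_r$. The following guarantee is proved in Appendix~\ref{app:obl}.

\begin{theorem}\label{thm:obl}
Against every oblivious SEA, the backward cascade run in epochs satisfies
\[
\E[R_T]\le36\,D\sqrt{5\sv+34\av+5G^2}=O\big(D(\bar\sigma_T+\bar\Sigma_T)\sqrt T+DG\big).
\]
It requires only $D$ and $G$, and it computes $O(\log t)$ proximal points in round $t$.
\end{theorem}

\subsection{Adaptive Adversaries}

An adaptive adversary can make a recent loss depend on older ones, so the cascade now has to run forward in time. It should be short, because its largest step uses its oldest data. We therefore let the stepsizes decay doubly exponentially.

The \emph{forward cascade} has parameters $\theta>0$, $\lambda\ge4$ and $m=2^r$, for an integer $r\ge0$. Time is cut into blocks of $k=3m-2$ rounds. Each block is cut, in chronological order, into $J=r+m$ groups. Group $j\in\{0,\dots,J-1\}$ has $m_j=\max\{2^{r-j},1\}$ rounds. Put $\eta=k\theta$, $\gamma=\eta/m^2$ and
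\begin{equation}\label{eq:steps}
\gamma_j=\gamma m_j^2\quad(0\le j\le r),\qquad\gamma_{r+l}=\gamma\lambda^{1-2^l}\quad(0\le l\le m).
\end{equation}
Let $\bar f_b$ be the average loss in block $b$. The base points are $z_1=z_2\in\cX$ and $z_{b+2}=\prox_\eta(\bar f_b,z_b)$. In block $1$ the learner plays $z_1$. Throughout block $b\ge2$ it plays the output of \eqref{eq:cascade} started from $z_b$, where $h_j$ is the average loss in group $j$ of block $b-1$. The analysis is in Appendix~\ref{app:ada}.

\begin{theorem}\label{thm:ada}
Against every adaptive SEA, the forward cascade satisfies
\begin{equation}\label{eq:ada}
\E[R_T]\le\frac{D^2}\theta+\theta\Big(18\lambda\,\sv+44k^3\,\av+9\lambda^{1-2^m}G^2T\Big)+2kDG.
\end{equation}
Given positive bounds $\sigma\ge\bar\sigma_T$ and $\Sigma\ge\bar\Sigma_T$, and with $\tau$ as in \eqref{eq:tau}, the parameters can be chosen so that
\[
\E[R_T]=O\big(D(\sigma+\tau^{3/2}\Sigma)\sqrt T+\tau DG\big).
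\]
\end{theorem}

The exponent $3/2$ comes from the block structure. There are $T/k$ blocks, each has weight $k$, and the mean gradient can move by $k\Sigma$ per block. This gives $k\cdot k\Sigma\cdot\sqrt{T/k}$. Note that $\tau=1$ once $\Sigma\ge\sqrt{G\sigma}$.

\paragraph{Lower Bound}
The factor $\tau^{3/2}$ is necessary, whatever the computational power of the learner.

\begin{theorem}\label{thm:lb}
Let $0<\sigma,\Sigma\le G$ and $T\ge\tau$. There is a dimension $d$ such that the following holds on the ball of diameter $D$ in $\RR^d$. For every learner, possibly randomized, there is an adaptive SEA with $\sigma_t\le\sigma$ and $\Sigma_t\le\Sigma$ in all rounds, such that
\[
\E[R_T]\ge\frac1{540}\,D\big(\sigma+\tau^{3/2}\Sigma\big)\sqrt T.
\]
\end{theorem}

The proof is in Appendix~\ref{app:lb}. In each block of about $\tau/2$ rounds, a reward slowly appears and disappears in a new direction. A learner who follows its noisy estimate of that direction runs into a penalty. Correcting for the penalty with one more sample leads into a steeper penalty, and so on. The penalties are present in the mean loss from the start, so they cause no drift. The adversary uses adaptivity only to select penalties that no earlier sample has revealed.

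\section{Implications}\label{sec:impl}

\subsection{Separating the Two Adversaries}

Define the dimension-free minimax regret as the supremum, over all $d$ and all $\cX$ satisfying \ref{A1}, of the minimax expected regret subject to $\sigma_t\le\sigma$ and $\Sigma_t\le\Sigma$. Theorems~\ref{thm:obl}--\ref{thm:lb} determine it, together with the standard linear lower bounds of Lemma~\ref{lem:linear}.

\begin{corollary}
Let $0<\sigma,\Sigma\le G$ and $T\ge4\tau^2G^2/(\sigma+\Sigma)^2$. Up to universal constants, the dimension-free minimax regret equals $D(\sigma+\Sigma)\sqrt T$ for oblivious SEAs and $D(\sigma+\tau^{3/2}\Sigma)\sqrt T$ for adaptive SEAs.
\end{corollary}

Taking $\Sigma=\sigma$ and $G/\sigma\to\infty$ makes the ratio unbounded. Thus, against the adversary of \cite{sachs22}, no algorithm achieves \eqref{eq:sachs} without the smoothness term.

\subsection{Adversarially Corrupted Data}\label{sec:corr}

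Let $f_t=h(\cdot,\zeta_t)+c_t$, where the $\zeta_t$ are i.i.d.\ and the gradients of $h$ have variance at most $\sigma^2$. Suppose that $C_t=\max_x\|\nabla c_t(x)\|$ satisfies $\sum_tC_t\le C$. As observed in \cite{sachs22}, we have $\Sigma_t^2\le2G(C_t+C_{t-1})$, and hence $\av\le4GC$. Theorem~\ref{thm:obl} now gives the following.

\begin{corollary}
If the corruptions are fixed in advance, then $\E[R_T]=O(D\sigma\sqrt T+D\sqrt{GC}+DG)$, with no knowledge of $\sigma$ or $C$.
\end{corollary}

\subsection{Random Order Models}\label{sec:rom}

Let fixed losses $\phi_1,\dots,\phi_T$, with average $\bar\phi$, arrive in uniformly random order. Put
\[
\sigma_\circ^2=\max_{x\in\cX}\frac1T\sum_{i=1}^T\|\nabla\phi_i(x)-\nabla\bar\phi(x)\|^2.
\]
This SEA is adaptive, and its variance can grow as the losses run out. That growth causes the logarithmic factor in \cite{sachs22}. Each decision of the backward cascade, however, depends on little more than half of the past losses. Conditioning on these alone keeps the variance bounded; see Appendix~\ref{app:rom}.

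\begin{corollary}\label{cor:rom}
In the random order model, the backward cascade with $\eta=D/\sqrt{18T\sigma_\circ^2+345G^2}$ satisfies
\[
\E[R_T]\le9D\sigma_\circ\sqrt T+64DG.
\]
\end{corollary}

The leading term is optimal, because the i.i.d.\ losses of Lemma~\ref{lem:linear} are in random order given their multiset.

\subsection{Strongly Convex Losses}

With decreasing stepsizes, the same analysis gives logarithmic regret; see Appendix~\ref{app:sc}.

\begin{corollary}\label{cor:sc}
Let the SEA be oblivious with $\sigma_t\le\sigma$ and $\Sigma_t\le\Sigma$, and let every $f_t$ be $\mu$-strongly convex. The backward cascade with stepsize $\eta_t=1/(\mu\lceil t/2\rceil)$ in round $t$ satisfies
\[
\E[R_T]\le\frac{9\sigma^2+68\Sigma^2}\mu(1+\log T)+\frac{9G^2}\mu.
\]
\end{corollary}

\section{Conclusion and future work}\label{sec:concl}

For non-smooth losses with full information, variance and drift determine the leading term of the regret when the adversary is oblivious. An adaptive adversary multiplies the cost of drift by $\tau^{3/2}$, up to constants.

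Three questions remain. Our lower bound uses a dimension that is more than exponential in $T$, and we do not know the minimax regret in moderate dimension. We have not shown that the additive term $\tau DG$ in Theorem~\ref{thm:ada} is tight. Finally, Corollary~\ref{cor:sc} needs each loss to be strongly convex, whereas in the smooth case it is enough that the mean is.

\appendix

\section{Proofs of Section~\ref{sec:main}}

\subsection{The Cascade Inequality}

This subsection is deterministic, and all functions in it satisfy \ref{A2}. The proximal objective is $1/\gamma$-strongly convex. Hence $y=\prox_\gamma(f,z)$ satisfies the three-point inequality
\begin{equation}\label{eq:three}
f(y)\le\env_\gamma(f,z)\le f(u)+\frac{\|u-z\|^2-\|u-y\|^2}{2\gamma}\qquad\text{for all }u\in\cX.
\end{equation}
The next lemma is standard. It matters here because the gradients are compared at a point that does not depend on $f$.

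\begin{lemma}\label{lem:pert}
Let $y=\prox_\gamma(f,z)$, $p=\prox_\gamma(F,z)$ and $n=\|\nabla f(p)-\nabla F(p)\|$. Then
\[
\|y-p\|\le\gamma n
\qquad\text{and}\qquad
f(p)+\frac{\|p-z\|^2}{2\gamma}\le\env_\gamma(f,z)+\frac{\gamma n^2}2.
\]
\end{lemma}

\begin{proof}
Let $\Phi=f+\|\cdot-z\|^2/(2\gamma)$. Optimality of $p$ gives $\langle\nabla F(p)+(p-z)/\gamma,\,y-p\rangle\ge0$, so $\langle\nabla\Phi(p),y-p\rangle\ge-n\|y-p\|$. By strong convexity of $\Phi$, used at $y$ and at $p$,
\[
\frac{\|y-p\|^2}{2\gamma}\le\Phi(p)-\Phi(y)\le n\|y-p\|-\frac{\|y-p\|^2}{2\gamma}\le\frac{\gamma n^2}2.
\]
Both claims follow.
\end{proof}

In the applications of the following lemma, $H_j$ plays the role of the mean of $h_j$, and $H$ that of the mean of the upcoming loss $f$.

\begin{lemma}\label{lem:cascade}
Consider the cascade \eqref{eq:cascade} with $J\ge0$. Let $\gamma_0=\eta,\gamma_1,\dots,\gamma_J$ be positive, with sum $\Gamma$. Let $f,H,H_0,\dots,H_{J-1}$ be functions such that $H-H_j$ is $\Delta_j$-Lipschitz on $\cX$. Define
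\begin{gather*}
p_j=\prox_{\gamma_j}(H_j,y_j),\qquad n_j=\|\nabla(h_j-H_j)(p_j)\|,\qquad q=\prox_\eta(H,z),\\
n=\|\nabla(f-H)(q)\|,\qquad\bar n^2=\int_0^1\|\nabla(f-H)(q+s(y_J-q))\|^2\,ds.
\end{gather*}
Then
\[
f(y_J)-\env_\eta(f,z)\le\frac\eta2n^2+\Gamma\bar n^2+\sum_{j=0}^{J-1}\Big(\frac{\gamma_j^2}{2\gamma_{j+1}}n_j^2+\gamma_j\Delta_j^2\Big)+\gamma_JG^2.
\]
\end{lemma}

\begin{proof}
Put $p_{-1}=q$, $H_J=0$ and $\Delta_J=G$. Then $p_J:=\prox_{\gamma_J}(H_J,y_J)=y_J$. For $0\le j\le J$, write $d_j=\|p_j-p_{j-1}\|$. Apply \eqref{eq:three} to $H_j$ with $u=p_{j-1}$, and use the Lipschitz bound on $H-H_j$:
\[
H(p_j)-H(p_{j-1})
\le\frac{\|p_{j-1}-y_j\|^2}{2\gamma_j}-\frac{d_j^2}{2\gamma_j}+\Delta_jd_j
\le\frac{\|p_{j-1}-y_j\|^2}{2\gamma_j}+\gamma_j\Delta_j^2-\frac{d_j^2}{4\gamma_j}.
\]
Half of the negative term has absorbed the drift, and we keep the other half.

For $j\ge1$, Lemma~\ref{lem:pert} gives $\|p_{j-1}-y_j\|\le\gamma_{j-1}n_{j-1}$. By Cauchy--Schwarz, $\sum_jd_j^2/\gamma_j\ge\|y_J-q\|^2/\Gamma$. Summing over $j$ yields
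\[
H(y_J)-H(q)\le\frac{\|q-z\|^2}{2\eta}+\sum_{j=0}^{J-1}\frac{\gamma_j^2n_j^2}{2\gamma_{j+1}}+\sum_{j=0}^J\gamma_j\Delta_j^2-\frac{\|y_J-q\|^2}{4\Gamma}.
\]
The remaining negative term absorbs the noise in $f$, since
\[
(f-H)(y_J)-(f-H)(q)\le\bar n\|y_J-q\|\le\Gamma\bar n^2+\frac{\|y_J-q\|^2}{4\Gamma}.
\]
Add the last two displays. To conclude, use $f(q)+\|q-z\|^2/(2\eta)\le\env_\eta(f,z)+\eta n^2/2$ from Lemma~\ref{lem:pert}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:obl}}\label{app:obl}

We first treat a fixed stepsize. Let $V=5\sv+34\av+5G^2$.

\begin{lemma}\label{lem:fixed}
On every loss sequence and for every horizon $T$, the backward cascade with stepsize $\eta$ satisfies
\[
R_T\le\frac{D^2}\eta+\sum_{t=1}^T\delta_t
\qquad\text{and}\qquad
\delta_t\le\frac52\eta G^2.
\]
Against an oblivious SEA, it also satisfies $\E\sum_{t=1}^T\delta_t^+\le\eta V$.
\end{lemma}

\begin{proof}
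By \eqref{eq:three}, we have $\env_\eta(f_t,z_t)-f_t(u)\le(\|u-z_t\|^2-\|u-z_{t+2}\|^2)/(2\eta)$ for all $u\in\cX$. This telescopes along each parity, which proves the first claim.

Lemma~\ref{lem:pert} with $F=0$ gives $\|y_{j+1}-y_j\|\le\gamma_jG$ and $f_t(z_t)-\env_\eta(f_t,z_t)\le\eta G^2/2$. Hence $\|x_t-z_t\|\le2\eta G$, and the second claim follows.

For the third claim, apply Lemma~\ref{lem:cascade} in round $t$ with
\[
f=f_t,\qquad H=F^t,\qquad H_j=F^{t-1-2j},\qquad\Delta_j=\sum_{s=t-2j}^t\Sigma_s,\qquad\gamma_J=2^{-J}\eta.
\]
Here $\Gamma\le2\eta$ and $\gamma_j^2/(2\gamma_{j+1})=\gamma_j$. The functions $H$ and $H_j$ are deterministic. The point $p_j$ is determined by $\xi_{t-2},\xi_{t-4},\dots$ and by the samples $\xi_{t-1-2l}$ with $l<j$. It is therefore independent of $\xi_{t-1-2j}$, so $\E n_j^2\le\sigma_{t-1-2j}^2$. Likewise, $(q,y_J)$ is independent of $\xi_t$, so $\E n^2\le\sigma_t^2$ and $\E\bar n^2\le\sigma_t^2$.

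The bound in Lemma~\ref{lem:cascade} is nonnegative, so it also bounds $\delta_t^+$. Using Cauchy--Schwarz for $\Delta_j^2$, we get
\begin{equation}\label{eq:round}
\E\delta_t^+\le\eta\bigg(\frac52\sigma_t^2+\sum_{j<J_t}2^{-j}\Big(\sigma_{t-1-2j}^2+(2j+1)\sum_{s=t-2j}^t\Sigma_s^2\Big)+2^{-J_t}G^2\bigg).
\end{equation}
Sum over $t$, using
\[
\sum_{j\ge0}2^{-j}=2,\qquad
\sum_{j\ge0}2^{-j}(2j+1)^2=34,\qquad
\sum_{t\ge1}2^{-J_t}\le\sum_{t\ge1}\big(2^{-\lfloor t/2\rfloor}+t^{-2}\big)\le5.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:obl}]
In epoch $r$, the gaps before the last round sum to at most $D^2/\eta_r$. The last gap is at most $\frac52\eta_rG^2\le\frac52D^2/\eta_r$. By Lemma~\ref{lem:fixed}, the epoch contributes at most $\frac92D^2/\eta_r=\frac922^rDG$ to the regret.

Condition on the history before epoch $r$ starts. The remaining samples are still independent, with their original distributions. Epoch $r+1$ can start only if the run with stepsize $\eta_r$, continued until time $T$, has $\sum\delta_t^+>D^2/\eta_r$. Put $A=\sqrt V/G\ge1$. By Lemma~\ref{lem:fixed} and Markov's inequality, this event has probability at most $\eta_r^2V/D^2=4^{-r}A^2$. Therefore
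\[
\E[R_T]\le\frac92DG\Big(1+2\sum_{r\ge0}\min\{2^r,2^{-r}A^2\}\Big).
\]
The terms with $2^r\le A$ sum to at most $2A-1$, and the other terms sum to at most $2A$. Hence $\E[R_T]\le36DGA=36D\sqrt V$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ada}}\label{app:ada}

\begin{proof}
Let $K=\lfloor T/k\rfloor$. Let $x^{(b)}$ be the point played in block $b$, and put $\delta_b=\bar f_b(x^{(b)})-\env_\eta(\bar f_b,z_b)$. We have $\delta_1\le DG$, and the final incomplete block costs at most $kDG$. Telescoping \eqref{eq:three} along each parity of $b$ gives
\begin{equation}\label{eq:blocks}
R_T\le2kDG+\frac{kD^2}\eta+k\sum_{b=2}^K\delta_b.
\end{equation}

Fix $b\in\{2,\dots,K\}$ and put $\Delta=\sum_{s=(b-2)k+2}^{bk}\Sigma_s$. Any two mean losses in blocks $b-1$ and $b$ differ by a $\Delta$-Lipschitz function. Let $I$ be an interval of rounds inside these blocks, with first round $a$, and let $p\in\cX$ be $\cG_a$-measurable. The vectors $\nabla f_s(p)-\nabla F^s(p)$, for $s\in I$, are martingale differences. Hence
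\begin{equation}\label{eq:batch}
\E\Big\|\frac1{|I|}\sum_{s\in I}\nabla f_s(p)-\nabla F^a(p)\Big\|^2\le\frac2{|I|^2}\sum_{s\in I}\E\sigma_s^2+2\E\Delta^2.
\end{equation}
If $|I|=1$, the left side is at most $\E\sigma_a^2$.

Let $I_j$ be group $j$ of block $b-1$, with first round $a_j$. Apply Lemma~\ref{lem:cascade} with $f=\bar f_b$, $H=F^{(b-1)k+1}$, $H_j=F^{a_j}$ and $\Delta_j=\Delta$. The point $z_b$ depends only on blocks up to $b-2$, and the groups are used in chronological order. So $p_j$ is $\cG_{a_j}$-measurable, and $(q,y_J)$ is $\cG_{(b-1)k+1}$-measurable. By \eqref{eq:steps}, we have $\gamma_0=\eta$ and $\gamma_{j+1}\le\gamma_j/4$, so $\Gamma\le4\eta/3$. The terms of the lemma are bounded in expectation as follows.
\begin{itemize}
\item For $j<r$, the coefficient of $n_j^2$ is $2\gamma_j=2\gamma m_j^2$. By \eqref{eq:batch}, the term is at most $4\gamma\sum_{s\in I_j}\E\sigma_s^2+4\gamma_j\E\Delta^2$.
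\item For $j\ge r$, the coefficient is $\lambda\gamma/2$ and $|I_j|=1$. The term is at most $\frac12\lambda\gamma\,\E\sigma_{a_j}^2$.
\item The coefficients of $n^2$ and $\bar n^2$ sum to at most $2\eta$, and $\eta/k^2\le\gamma$. By \eqref{eq:batch}, these terms total at most $4\gamma\sum_{s\in\text{block }b}\E\sigma_s^2+4\eta\E\Delta^2$.
\item The remaining terms total at most $\Gamma\,\E\Delta^2+\gamma\lambda^{1-2^m}G^2$.
\end{itemize}
Since $\lambda\ge4$ and $5\Gamma+4\eta\le11\eta$, we obtain
\[
\E\delta_b\le\lambda\gamma\sum_{s=(b-2)k+1}^{bk}\E\sigma_s^2+11\eta\,\E\Delta^2+\gamma\lambda^{1-2^m}G^2.
\]
By Cauchy--Schwarz, $\Delta^2\le2k\sum_{s=(b-2)k+2}^{bk}\Sigma_s^2$. Each round is counted for at most two values of $b$, so
\[
k\sum_{b=2}^K\E\delta_b\le2k\gamma\lambda\,\sv+44\eta k^2\,\av+T\gamma\lambda^{1-2^m}G^2.
\]
Now $\eta=k\theta$ and $\gamma\le k\gamma=\theta k^2/m^2\le9\theta$. Substituting into \eqref{eq:blocks} proves \eqref{eq:ada}.

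For the tuned bound, take $\lambda=(2+\Sigma/\sigma)^2$, and let $m$ be the smallest power of two with $m\ge\tau$. Then $k\le6\tau$. By the definition of $\tau$, we have $\lambda^{1-2^m}G^2\le\lambda\sigma^2=(2\sigma+\Sigma)^2$. The bracket in \eqref{eq:ada} is therefore at most $TW$, where $W=27(2\sigma+\Sigma)^2+44k^3\Sigma^2$. The choice $\theta=D/\sqrt{TW}$ gives $\E[R_T]\le2D\sqrt{TW}+12\tau DG$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lb}}\label{app:lb}

Here $\cX$ is a ball of diameter $D$ centered at the origin. We start with the standard bounds for linear losses.

\begin{lemma}\label{lem:linear}
Let $0<\sigma,\Sigma\le G$. Against every learner, oblivious SEAs with $\sigma_t\le\sigma$ and $\Sigma_t\le\Sigma$ can force expected regret $D\sigma\sqrt{T/8}$, and also $D\Sigma\sqrt{T/32}$.
\end{lemma}

\begin{proof}
Take $f_t(x)=a\epsilon_t\langle e,x\rangle$, with a unit vector $e$ and independent uniform signs $\epsilon_t$. The learner's expected loss is zero. By Khintchine's inequality, the expected regret is $\frac12aD\,\E|\sum_t\epsilon_t|\ge aD\sqrt{T/8}$. For the first claim, let $a=\sigma$ and regard the signs as the samples. For the second, let $a=\Sigma/2$, fix a sign sequence that attains at least the average regret, and use point masses.
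\end{proof}

The main construction is the following.

\begin{proposition}\label{prop:lb}
Let $0<\sigma,\Sigma\le G$, let $k\in[T]$, and put $\rho=\sqrt5\,k^{3/2}\Sigma/\sigma$. Suppose that
\begin{equation}\label{eq:room}
\max\{1,\rho\}^{2^k}\le G/\sigma.
\end{equation}
In a suitable dimension, every learner then admits an adaptive SEA with $\sigma_t\le\sigma$ and $\Sigma_t\le\Sigma$, and a fixed $u\in\cX$, such that
\[
\E\sum_{t=1}^T\big(f_t(x_t)-f_t(u)\big)\ge\frac1{48}Dk^{3/2}\Sigma\sqrt T.
\]
\end{proposition}

\begin{proof}
Replacing $f(x)$ by $\frac D2f(2x/D)$ preserves $G$, $\sigma_t$ and $\Sigma_t$. We may therefore work on the unit ball, with $D=2$.

\paragraph{Parameters.}
Let $K=\lfloor T/k\rfloor$, $\nu=\sigma/4$, and $s_j=\nu\rho^{2^j}/\sqrt{5k}$ for $0\le j\le k$. Then
\begin{equation}\label{eq:slopes}
s_0=\frac{k\Sigma}4,\qquad s_{j+1}=\frac{\sqrt{5k}}\nu s_j^2,\qquad s_j\le\frac G4,
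\end{equation}
where the inequality follows from \eqref{eq:room}. Let $s_*=\min_{0\le j\le k}s_j$. Choose an integer $N\ge k$ so large that
\[
\omega:=\sqrt{\frac{T+k\nu^2/s_*^2}N}\le\frac\sigma{4G}\le\frac14.
\]

\paragraph{Coordinates and operators.}
The space has one \emph{reward} coordinate for each $b\in[K]$. It also has one \emph{penalty} coordinate for each pair $(c,S)$, where $c$ is a word over $[N]$ of length at most $T-k$, and $S\subseteq[N]$ satisfies $1\le|S|\le k$. Denote the basis vectors by $e_b$ and $e_{c,S}$. For $i\in[N]$, define three linear maps, all of which vanish on the reward coordinates:
\begin{align*}
Ae_{c,S}&=s_{|S|}\,e_{c,S},\\
P_ie_{c,S}&=e_{c,S}\quad\text{if $i$ occurs in neither $c$ nor $S$, and $0$ otherwise},\\
C_ie_{c,S}&=e_{c,S\cup\{i\}}\quad\text{if $i\notin S$ and $|S|<k$, and $0$ otherwise}.
\end{align*}
Both $P_i$ and $C_i$ have operator norm at most one. Set $A_i=P_i(A-\nu C_i^\top)$. Explicitly, if $i$ occurs in neither $c$ nor $S$, then
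\begin{equation}\label{eq:rows}
(A_ix)_{c,S}=s_{|S|}\,x_{c,S}-\nu\,x_{c,S\cup\{i\}},
\end{equation}
with the second term omitted when $|S|=k$. All other coordinates of $A_ix$ are zero.

\paragraph{Losses.}
Draw $i_1,\dots,i_T$ independently and uniformly from $[N]$. For $b\in[K]$, block $b$ consists of the rounds $t=(b-1)k+l$ with $l\in[k]$. Let $c_b=(i_1,\dots,i_{(b-1)k})$ be the history before this block. For a round $t$ in the block, put
\[
\beta_t=\frac{\min\{l,k+1-l\}}k,\qquad
a_{b,i}=s_0e_b-\nu e_{c_b,\{i\}},\qquad
\phi_t(x,i)=\psi(A_ix)-\beta_t\langle a_{b,i},x\rangle.
\]
Here $\psi(y)=\sqrt{\epsilon^2+\|y\|^2}$, for a small $\epsilon>0$. For $t>Kk$, use $b=K$ and $\beta_t=0$.

Each orthogonal matrix $U$ defines an adaptive SEA, with losses $f_t(x)=\phi_t(U^\top x,i_t)$. The sample shown in round $t$ is
\begin{equation}\label{eq:sample}
\xi_t=\big(i_t,\ UA_{i_t}^\top A_{i_t}U^\top,\ \beta_tUa_{b,i_t}\big),
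\end{equation}
which determines $f_t$ on the whole space. The constraints do not depend on $U$, so we verify them for $\phi_t$. We write $\E_i$ for the average over $i\in[N]$, with the history fixed.

\paragraph{Gradient bound and drift.}
The losses are convex and differentiable. Both $\|A_i\|$ and $\|a_{b,i}\|$ are at most $G/4+\nu\le G/2$, so \ref{A2} holds.

The function $\E_i\psi(A_ix)$ does not depend on $t$. The vector $\bar a_b=\E_ia_{b,i}$ has norm at most $s_0+\nu/\sqrt N\le2s_0$. Within a block, $\beta_t$ changes by at most $1/k$ per round. On both sides of a block boundary, $\beta_t\le1/k$. In either case $\Sigma_t\le4s_0/k=\Sigma$.

\paragraph{Variance.}
The map $P_i$ deletes a given penalty coordinate with probability at most $T/N$. A given coordinate of $x$ appears in $C_i^\top x$ with probability at most $k/N$. The penalty part of $x$ has norm at most $\|Ax\|/s_*$. The two terms in $A_ix-Ax=-(I-P_i)Ax-\nu P_iC_i^\top x$ are orthogonal, so
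\begin{equation}\label{eq:close}
\E_i\|A_ix-Ax\|^2\le\omega^2\|Ax\|^2.
\end{equation}
Let $w=\nabla\psi(Ax)$ and $w_i=\nabla\psi(A_ix)$. The vector $w$ has norm at most one and is supported on penalty coordinates. Nonzero vectors satisfy $\|y'/\|y'\|-y/\|y\|\|\le2\|y'-y\|/\|y\|$. Applying this to $y=(\epsilon,Ax)$ and $y'=(\epsilon,A_ix)$, and using \eqref{eq:close}, gives $\E_i\|w_i-w\|^2\le4\omega^2$. Now
\[
\nabla\phi_t(x,i)-(Aw-\beta_ts_0e_b)=A_i^\top(w_i-w)-A(I-P_i)w-\nu C_iP_iw+\beta_t\nu e_{c_b,\{i\}}.
\]
The four terms on the right have root mean squares at most $G\omega$, $G\omega/4$, $\nu$ and $\nu$. These sum to less than $\sigma$. The vector $Aw-\beta_ts_0e_b$ does not depend on $i$, so $\sigma_t\le\sigma$.

\paragraph{A direction that no sample reveals.}
Fix a block $b$. By any fixed rule, choose a set $I_b\subseteq[N]$ of size $k$ that contains all indices drawn in this block. Define
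\[
v=e_b+\sum_{\emptyset\ne S\subseteq I_b}\alpha_{|S|}\,e_{c_b,S},
\qquad\text{where}\quad\alpha_0=1,\quad\alpha_{j+1}=\frac{s_j\alpha_j}\nu.
\]
We claim that, for every round $t$ in a block $b'\le b$,
\begin{equation}\label{eq:kernel}
A_{i_t}v=0\qquad\text{and}\qquad\langle a_{b',i_t},v\rangle=0.
\end{equation}
Write $i=i_t$. Only the coordinates $(c_b,S)$ of $A_iv$ can be nonzero.

If $b'<b$, then $i$ occurs in $c_b$, so $P_i$ deletes these coordinates. Also $c_{b'}\ne c_b$, so $a_{b',i}$ and $v$ have disjoint supports.

If $b'=b$, then $i\in I_b$. Consider \eqref{eq:rows} with $i\notin S$. If $S\not\subseteq I_b$, both terms vanish. If $S\subseteq I_b$, then $|S|<k$, and the entry is $s_{|S|}\alpha_{|S|}-\nu\alpha_{|S|+1}=0$. Finally, $\langle a_{b,i},v\rangle=s_0-\nu\alpha_1=0$. This proves \eqref{eq:kernel}.

\paragraph{Any gain requires correlation with $v$.}
Let $t$ be a round in block $b$. By \eqref{eq:close}, we have $\E_i\psi(A_ix)\ge(1-\omega)\|Ax\|$. Moreover,
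\[
|\langle\bar a_b-s_0e_b,x\rangle|\le\frac\nu{\sqrt N}\cdot\frac{\|Ax\|}{s_*}\le\omega\|Ax\|.
\]
Since $\omega\le1/4$, it follows that $\E_i\phi_t(x,i)\ge\frac12\|Ax\|-\beta_ts_0\langle e_b,x\rangle$.

By \eqref{eq:slopes} and induction, $s_0\alpha_j/s_j=(5k)^{-j/2}$. Cauchy--Schwarz then gives
\[
s_0|\langle v-e_b,x\rangle|\le\|Ax\|\bigg(\sum_{j=1}^k\binom kj(5k)^{-j}\bigg)^{1/2}\le\sqrt{e^{1/5}-1}\,\|Ax\|\le\frac12\|Ax\|.
\]
Combining these bounds, and using $\beta_t\le1$,
\begin{equation}\label{eq:nogain}
\E_i\phi_t(x,i)\ge-\beta_ts_0\langle v,x\rangle\qquad\text{for all }x.
\end{equation}
This inequality holds for every possible value of $I_b$.

\paragraph{Symmetry.}
Let $U$ be Haar distributed, independently of the indices and of the learner's random seed. Condition on all indices and on the seed. This fixes $v$ and the reflection $Q=I-2vv^\top/\|v\|^2$, and $UQ$ has the same conditional law as $U$.

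By \eqref{eq:kernel}, replacing $U$ by $UQ$ changes none of the samples \eqref{eq:sample} up to the end of block $b$. It therefore leaves $x_t$ unchanged for every $t$ in that block, while it reverses the sign of $\langle v,U^\top x_t\rangle$. Hence $\E\langle v,U^\top x_t\rangle=0$.

Now remove the conditioning. The index $i_t$ is independent of $(U,c_b,x_t)$, so \eqref{eq:nogain} yields
\[
\E f_t(x_t)=\E\big[\E_i\phi_t(U^\top x_t,i)\big]\ge-\beta_ts_0\,\E\langle v,U^\top x_t\rangle=0.
\]
For $t>Kk$ the losses are nonnegative as well.

\paragraph{The comparator.}
Let $u=K^{-1/2}U\sum_be_b$, which is a unit vector. Then $f_t(u)=\epsilon-\beta_ts_0/\sqrt K$. The weights $\beta_t$ sum to at least $k/4$ in each block, and $K\ge T/(2k)$. So, for small enough $\epsilon$,
\[
\E\sum_{t=1}^T\big(f_t(x_t)-f_t(u)\big)\ge\frac{k^2\Sigma\sqrt K}{16}-T\epsilon\ge\frac{k^{3/2}\Sigma\sqrt T}{24}.
\]
This is an average over $U$, so it also holds for some fixed $U$. Since $D=2$, the proposition follows.
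\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Suppose first that $\tau\ge4$. Take $k=\lfloor\tau/2\rfloor-1\ge\tau/5$, and put $B=2+\Sigma/\sigma$. We have $B\ge2$ and $\sqrt5\,k^{3/2}\le2^{2^{k+1}-1}$, so $\max\{1,\rho\}\le B^{2^{k+1}}$. By the minimality of $\tau$,
\[
\max\{1,\rho\}^{2^k}\le B^{2^{2k+1}}\le B^{2^{\tau-1}}<G/\sigma.
\]
Proposition~\ref{prop:lb} thus forces regret at least $D\tau^{3/2}\Sigma\sqrt T/537$. For $\tau\le3$, the same bound follows from Lemma~\ref{lem:linear}. That lemma also forces regret at least $D\sigma\sqrt T/3$. The larger of the two bounds is at least $D(\sigma+\tau^{3/2}\Sigma)\sqrt T/540$.
\end{proof}

\section{Proofs of Section~\ref{sec:impl}}

\subsection{Proof of Corollary~\ref{cor:rom}}\label{app:rom}

\begin{proof}
For $T<64$, the regret is at most $64DG$. Let $T\ge64$, and write $f_t=\phi_{\pi(t)}$ for a uniform permutation $\pi$. Fix $t$ and put $J=J_t$. Since $J\le2\log_2T+1$, we have $J\le T/4$ and $J^2\le2.65\,T$.

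Set $t_j=t-1-2j$ for $j<J$, and $t_J=t$. For $0\le j\le J$, let $\cH_j$ be generated by the values of $\pi$ in rounds $t-2,t-4,\dots$ and in rounds $t_0,\dots,t_{j-1}$. Given $\cH_j$, the index $\pi(t_j)$ is uniform over the $N_j\ge T/2-J\ge T/4$ indices that $\cH_j$ has not revealed. Let $M_j$ be the average of the corresponding losses. At any $\cH_j$-measurable point, the conditional variance of $\nabla f_{t_j}$ is at most its conditional second moment about $\nabla\bar\phi$. This is at most $(T/N_j)\sigma_\circ^2\le4\sigma_\circ^2$.

Apply Lemma~\ref{lem:cascade} with $f=f_t$, $H=M_J$, $H_j=M_j$ for $j<J$, and $\gamma_J=2^{-J}\eta$. The point $p_j$ is $\cH_j$-measurable, and $(q,y_J)$ is $\cH_J$-measurable. Since
\[
M_j-M_J=\frac1{N_j}\sum_{l=j}^{J-1}(f_{t_l}-M_J),
\]
we may take $\Delta_j=8GJ/T$. As in \eqref{eq:round}, this gives
\[
\E\delta_t\le\eta\Big(18\sigma_\circ^2+\frac{128G^2J^2}{T^2}+2^{-J}G^2\Big).
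\]
Sum over $t$ and use the first claim of Lemma~\ref{lem:fixed}:
\[
\E[R_T]\le\frac{D^2}\eta+\eta\big(18T\sigma_\circ^2+345G^2\big)=2D\sqrt{18T\sigma_\circ^2+345G^2}\le9D\sigma_\circ\sqrt T+64DG.\qedhere
\]
\end{proof}

\subsection{Proof of Corollary~\ref{cor:sc}}\label{app:sc}

\begin{proof}
Put $l=\lceil t/2\rceil$. The objective that defines $z_{t+2}$ is $\mu(l+1)$-strongly convex, so \eqref{eq:three} improves to
\[
\env_{\eta_t}(f_t,z_t)-f_t(u)\le\frac{\mu l}2\|u-z_t\|^2-\frac{\mu(l+1)}2\|u-z_{t+2}\|^2.
\]
Strong convexity and \ref{A2} imply that $\cX$ has diameter at most $2G/\mu$. Telescoping along each parity therefore gives $R_T\le4G^2/\mu+\sum_t\delta_t$.

The stepsizes are deterministic, so \eqref{eq:round} holds with $\eta_t$ in place of $\eta$. It gives
\[
\E\delta_t\le\eta_t\Big(\frac92\sigma^2+34\Sigma^2+2^{-J_t}G^2\Big).
\]
The claim follows from $\sum_t\eta_t\le2(1+\log T)/\mu$ and $\sum_t\eta_t2^{-J_t}\le5/\mu$.
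\end{proof}

\end{document}
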